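# Tight Iteration Complexity of Rapidly Adapting Moment Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rapidly adapting moment estimation (RAME) passes the heavy-ball momentum $m$ through the coordinatewise map $m/(|m|^q+\xi)$. Zhang, Niwa and Kleijn showed that deterministic RAME finds an $\epsilon$-stationary point of an $L$-smooth function if the gradient is bounded, $\xi>0$, and the momentum parameter $\beta$ is $O(\epsilon)$. We remove all three conditions and determine the worst-case iteration complexity under the best constant step size. For small $\epsilon$, our upper and lower bounds match jointly in the accuracy, the dimension $d\ge4$, $\beta$ and $\xi$. For $\xi=0$, Lipschitz gradients and initial gap $\Delta$, the complexity is

$$\Theta\Big(\Big(D+\frac{\sqrt D}{1-\beta}\Big)\frac{L\Delta}{\epsilon^2}\Big),\qquad D=d^{\,q/(2-q)},$$

and no adaptive step-size rule avoids the first term. The heavy-ball method, Signum and idealized Muon are covered as special cases. We also find the exact step-size threshold for convergence of RAME.

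## I. Introduction

Many training methods for deep networks store a single moving average of the gradients. The oldest is Polyak's heavy-ball (HB) method [2], whose update is linear in this average. RAME, due to Zhang, Niwa and Kleijn [1], makes the update nonlinear:

$$m_t=\beta m_{t-1}+\alpha\nabla f(x_{t-1}),\qquad x_t=x_{t-1}-\eta_t\frac{m_t}{|m_t|^q+\xi}.\tag{1}$$

HB is the case $q=0$. For $\xi=0$, the family contains Powerball [3] ($\beta=0$), Signum [4] ($q=1$) and PowerStep [5]. Muon [6] is the matrix analogue of Signum.

The convergence theorem of [1] assumes $\xi>0$, $\|\nabla f\|_\infty\le\sigma$, an upper bound on $\alpha$, and $\beta<\epsilon/(\sqrt d\sigma+\epsilon)$. Its step sizes depend on the trajectory, and the iteration count in its proof grows at least like $d^2\sigma^2\epsilon^{-4}$. Its authors ask for a weaker condition on $\beta$.

Several other analyses apply to (1). Energy arguments for nonconvex HB go back to Zavriev and Kostyuk [7]. They were extended to non-quadratic kinetic energies by Maddison et al. [8] and Chen et al. [9]. In particular, [8, Lemma 3.5] gives energy descent for small steps when $\xi>0$. Barakat and Bianchi [10] obtain $O(\epsilon^{-2})$ iterations when the individual learning rates are bounded on both sides and grow slowly.

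The two closest upper bounds are more recent. For $\xi>0$ and exact Lipschitz gradients, the general theorem of Feoktistov et al. [11] specializes to

$$O\Big(\frac{\kappa}{1-\beta}\cdot\frac{L\Delta}{\epsilon^2}\Big)\ \text{iterations},\qquad \kappa=1+\frac1\xi\Big(\frac{\alpha\epsilon}{1-\beta}\Big)^q.\tag{2}$$

This allows every $\beta$, but it diverges as $\xi\to0$, and $\xi=0$ is the setup used in all experiments of [1]. For $\xi=0$ and bounded exact gradients, Lu et al. [5] bound the average of $\|\nabla f\|_{2-q}^{2-q}$ by $O(T^{-1/2})$, which gives $O(\epsilon^{-(4-2q)})$ iterations.

As for lower bounds, first-order methods need $\Omega(L\Delta/\epsilon^2)$ gradients in high dimension [12]. Tao et al. [13] prove tight stochastic bounds for Signum and Muon under $\ell_\infty$-smoothness and $\ell_1$-stationarity and their matrix analogues. We know of no earlier result that identifies the joint cost of dimension and momentum in the Euclidean setting of [1].

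In this work, we determine that cost. For Lipschitz gradients, the factor $\kappa/(1-\beta)$ in (2) is replaced by an explicit factor that is at most

$$\max\Big\{\bar\kappa,\ \frac{\sqrt{\bar\kappa}}{1-\beta}\Big\},\qquad \bar\kappa=\min\{\kappa,\ d^{\,q/(2-q)}\},$$

and we prove a matching lower bound for every constant step size. We do the same for the weaker, one-sided notion of smoothness adopted in [1], where the answer is different.

Section II fixes the notation, and Section III derives an energy inequality. Section IV states the main results, Section V specializes them, and Section VI concludes. The theorems are proved in the appendices.

## II. Notations and Problem Definition

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$. Scalar functions act on vectors coordinatewise, with $0/0=0$ and $|a|^0=1$. We study (1) with $m_0=0$ and

$$\alpha>0,\qquad 0\le\beta<1,\qquad 0\le q\le1,\qquad \xi\ge0.$$

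We abbreviate $\gamma=1-\beta$ and $g_t=\nabla f(x_t)$.

**Definition 1 (smoothness).** The class $\mathcal F_1$ consists of the differentiable functions that are bounded below and satisfy

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2\quad\text{for all }x,y.\tag{3}$$

This is the definition in [1]. The subclass $\mathcal F_2\subset\mathcal F_1$ consists of the functions whose gradient is $L$-Lipschitz.

Given $f(x_0)-\inf f\le\Delta$, the problem is to bound

$$T_\epsilon=\inf\{t\ge0:\|\nabla f(x_t)\|\le\epsilon\}.$$

A *step-size rule* chooses $\eta_t\ge0$ as a deterministic function of the problem constants and of $(x_i,f(x_i),g_i)_{i<t}$. This covers all schedules, as well as the rule used in [1].

## III. An Energy Perspective of the Update Expressions of RAME

### A. Revisiting the update expressions

Let $A=\alpha\epsilon/\gamma$, which is the limiting size of $m_t$ under a constant gradient of size $\epsilon$. Replace $f$ by $(L/\epsilon^2)f(\epsilon\,\cdot/L)$ and $x_t$ by $Lx_t/\epsilon$, and set

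$$w_t=\frac{m_t}{A},\qquad \zeta=\frac{\xi}{A^q},\qquad s_t=\frac{\alpha\eta_tL}{\gamma A^q},\qquad N=\frac{L\Delta}{\epsilon^2}.$$

Then $L=\epsilon=1$, the initial gap is at most $N$, and (1) becomes

$$w_t=\beta w_{t-1}+\gamma g_{t-1},\quad x_t=x_{t-1}-u_t,\quad u_t=s_th(w_t),\quad h(a)=\frac a{|a|^q+\zeta}.\tag{4}$$

All proofs use this normalized form. The two theorems are stated in the original variables.

For a constant step $s$, define

$$\phi=sh,\qquad \psi(a)=a\phi(a),\qquad P(w)=\sum_i\psi(w_i),\qquad K(w)=\sum_i\int_0^{w_i}\phi(a)\,da.$$

The function $h$ is odd and nondecreasing, and $h(a)/a$ is nonincreasing for $a>0$. Hence $K$ is convex with subgradient $\phi(w)$, and

$$0\le K\le P,\qquad P(w)\ge\psi(\|w\|),\qquad h(\lambda a)\le\lambda h(a)\quad(\lambda\ge1,\ a\ge0).\tag{5}$$

### B. Energy under a constant step size

The next inequality follows the approach of [7]–[9]. We keep its convexity remainder $B_t$, which is needed for the sharp bound on $\mathcal F_1$.

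**Proposition 1.** Let $f\in\mathcal F_1$ and $s_t=s$. Put

$$E_t=f(x_t)+\tfrac\beta\gamma K(w_t),\qquad B_t=K(w_{t-1})-K(w_t)-\langle u_t,w_{t-1}-w_t\rangle\ge0.$$

Then $E_0-E_t\le N$, and

$$E_{t-1}-E_t\ge P(w_t)-\tfrac12\|u_t\|^2+\tfrac\beta\gamma B_t.\tag{6}$$

*Proof.* The first claim holds because $K\ge0$ and $w_0=0$. By (4),

$$g_{t-1}=w_t+\tfrac\beta\gamma(w_t-w_{t-1}).\tag{7}$$

Thus $\langle g_{t-1},u_t\rangle=P(w_t)+\frac\beta\gamma\big(K(w_t)-K(w_{t-1})+B_t\big)$. Substituting into (3) gives (6). ∎

By (6), the energy falls when the momentum is large. A large gradient can still keep the momentum small by rotating. The complexity of RAME depends on how fast smoothness allows this rotation to be.

## IV. Convergence Analysis for Deterministic RAME

We first define the quantities that govern the rate.

**Definition 2 (complexity factors).** Let $D=d^{\,q/(2-q)}$ and

$$\chi(r)=\frac{\xi+(Ar)^q}{\xi+(Ar)^q/D},\qquad 0<r\le1.$$

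Set

$$r_1=\sqrt\gamma,\qquad r_2=\max\big\{r\in(0,1]:r^2\le\gamma\sqrt{\chi(r)}\big\},\qquad \Gamma_k=\frac{\chi(r_k)}{r_k^2}.$$

The function $\chi$ is continuous and nondecreasing, with $1\le\chi\le\min\{D,\kappa\}$. Hence $r_2\ge\sqrt\gamma$, and $r_2^2=\gamma\sqrt{\chi(r_2)}$ whenever $r_2<1$. It follows that

$$\Gamma_1\le\chi(1)/\gamma,\qquad \Gamma_2\le\max\big\{\chi(1),\sqrt{\chi(1)}/\gamma\big\}.\tag{8}$$

**Theorem 1.** Let $k\in\{1,2\}$, with $q<1$ if $k=1$. Put $c_1=(1-q)/8$ and $c_2=1/256$.

**(a)** The constant step size

$$\eta=\frac{c_k\gamma}{\alpha L}\Big(\xi+\frac{(Ar_k)^q}{D}\Big)$$

guarantees, for every $f\in\mathcal F_k$ with $f(x_0)-\inf f\le\Delta$, that

$$T_\epsilon\le\frac2{c_k^2}\,\Gamma_k\frac{L\Delta}{\epsilon^2}.$$

Moreover, there is an absolute constant $C$ such that the following hold whenever $d\ge4$ and $L\Delta/\epsilon^2\ge C/\gamma$.

**(b)** For every constant step size $\eta>0$, there is $f\in\mathcal F_k$ with $f(x_0)-\inf f\le\Delta$ and

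$$T_\epsilon\ge\frac1C\,\Gamma_k\frac{L\Delta}{\epsilon^2}.$$

**(c)** For every step-size rule, there is $f\in\mathcal F_2$ with $f(x_0)-\inf f\le\Delta$ and

$$T_\epsilon\ge\frac1C\,\chi(1)\frac{L\Delta}{\epsilon^2}.$$

*Proof.* Part (a) is proved in Appendix A, and parts (b) and (c) in Appendix B. ∎

Part (a) with $k=1$ strengthens the theorem of [1]. It needs no gradient bound, restricts none of $\alpha,\beta,\xi$, and uses a single explicit step size. Parts (a) and (b) match up to an absolute constant on $\mathcal F_2$, and up to a factor $O((1-q)^{-2})$ on $\mathcal F_1$. We have not optimized the constants.

Part (c) limits what adaptivity can gain. If $\gamma^2\chi(1)\ge1$, then $\Gamma_2=\chi(1)$, so the constant step has optimal order on $\mathcal F_2$ among all step-size rules. For fixed $\beta$ and $q<1$, (8) shows that it has optimal order in all remaining parameters on both classes.

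Our second result characterizes the step sizes that work for all accuracies at once.

**Theorem 2.** Let $0<q\le1$, $d\ge1$ and $\eta_t=\eta>0$. If

$$\alpha\eta L\le2(1-\beta)\xi,$$

then $\nabla f(x_t)\to0$ for every $f\in\mathcal F_1$. Otherwise, there is $f\in\mathcal F_1$ with bounded gradient for which $\nabla f(x_t)$ is the same nonzero vector at every iteration.

*Proof.* See Appendix C. ∎

The sufficiency part refines the energy arguments of [7], [8]. The point of Theorem 2 is that the threshold is exact, including its endpoint.

## V. Consequences for Different Setups

### A. On the setup $\xi=0$

Here $\chi\equiv D$, so

$$\Gamma_1=\frac D{1-\beta},\qquad \Gamma_2=\max\Big\{D,\frac{\sqrt D}{1-\beta}\Big\}.$$

The values $q=1/8$ and $q=1/4$ tested in [1] give $D=d^{1/15}$ and $D=d^{1/7}$. Signum has $D=d$, and HB has $D=1$. With Lipschitz gradients, momentum does not change the order of the complexity until $1/(1-\beta)$ exceeds $\sqrt D$. Under (3) alone, it always costs the full factor $1/(1-\beta)$.

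### B. On the setup $\xi>0$

If $\xi\ge A^q$, then $\chi\le2$ and both factors lie in $[1/\gamma,2/\gamma]$. In this regime, Theorem 1(b) shows that (2) is tight. For smaller $\xi$, (8) improves on (2) by a factor of order at least

$$\frac{\kappa}{\bar\kappa}\,\min\Big\{\frac1\gamma,\sqrt{\bar\kappa}\Big\}.$$

### C. On matrix updates

Let $x$ be a $d\times d'$ matrix with $d\le d'$. Use the Frobenius norm, and apply the nonlinearity in (1) to the singular values of $m_t$. Theorem 1 with $k=2$ then holds unchanged.

To see this, we use a theorem of Lewis [18]. A convex function that is invariant under permutations and sign changes remains convex when composed with the singular values. Placing a subgradient between the singular vectors gives a subgradient of the composition. Hence Proposition 1 still holds. The inequalities (5) and Lemma 1(i) below involve only singular values, so the proof of (a) carries over. For (b) and (c), let $f$ depend only on the diagonal of $x$, which reduces the iteration to (1).

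In particular, deterministic Muon with exact orthogonalization, plain momentum and no weight decay has the tight factor $\max\{d,\sqrt d/(1-\beta)\}$.

## VI. Conclusions

We have determined the worst-case complexity of deterministic RAME with a constant step size under two notions of smoothness. We have also found its exact convergence threshold on the function class of [1]. The results concern exact gradients and Euclidean stationarity. We have not settled whether a varying step size can improve the dependence on $\beta$ when $\Gamma_k$ is much larger than $\chi(1)$.

## Appendix A: Proof for Theorem 1(a)

We start with a lemma on the nonlinearity. Its second part is used in Appendix B.

**Lemma 1.** Let $0<r\le1$, $\chi=\chi(r)$ and $\theta=\zeta+r^q/D$, so that $h(r)=r/(\chi\theta)$.

(i) For all $w\in\mathbb R^d$, we have $\|h(w)\|^2\le\big(\langle w,h(w)\rangle+rh(r)\big)/\theta$.

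(ii) The number $a=r/\sqrt{d\chi}$ satisfies $d\,a\,h(a)\le rh(r)$ and $\sqrt d\,h(a)\ge\frac12\sqrt\chi\,h(r)$.

*Proof.* Note that $(dD)^{q/2}=D$.

(i) Put $b=r/\sqrt{dD}$, so that $b^q+\zeta=\theta$. If $|w_i|\ge b$, then $h(w_i)^2\le w_ih(w_i)/\theta$. The other coordinates contribute at most $d\,h(b)^2=r^2/(D\theta^2)\le rh(r)/\theta$.

(ii) The number $a^q=(r^q/D)(D/\chi)^{q/2}$ lies between $r^q/D$ and $r^q/\chi$, and $r^q/\chi\le\theta$. Thus $\theta\le a^q+\zeta\le2\theta$. Both claims follow from $a/(2\theta)\le h(a)\le a/\theta$. ∎

Write $r=r_k$, $c=c_k$ and $\Lambda=1/\Gamma_k=r^2/\chi(r)$. The step size of the theorem is $s=c\theta$, so $\psi(r)=c\Lambda$. Lemma 1(i) and (6) give

$$\|u_t\|^2\le cP(w_t)+c^2\Lambda,\tag{9}$$

$$E_{t-1}-E_t\ge\tfrac12P(w_t)+\tfrac\beta\gamma B_t-\tfrac12c^2\Lambda.\tag{10}$$

**The case $k=1$.** We claim that $\|g_{t-1}\|>1$ implies

$$\tfrac12P(w_t)+\tfrac\beta\gamma B_t\ge c^2\Lambda.\tag{11}$$

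If $\|w_t\|\ge r/2$, then (5) gives $\frac12P(w_t)\ge\psi(r)/8\ge c^2\Lambda$.

Otherwise, (7) shows that $\delta=\|w_{t-1}-w_t\|$ satisfies $\beta\delta>\gamma/2$. Let $v=(w_{t-1}-w_t)/\delta$ and

$$b(\tau)=K(w_t+\tau v)-K(w_t)-\tau\langle u_t,v\rangle.$$

Since $q<1$, the function $\phi$ is continuous. For $0<|a|\le r=\sqrt\gamma$,

$$\phi'(a)\ge\frac{(1-q)s}{|a|^q+\zeta}\ge\frac{(1-q)\psi(r)}{r^2}=\frac{8c^2\Lambda}\gamma.$$

So $K$ is strongly convex with this modulus on the ball of radius $r$. That ball contains $w_t+\tau v$ for $0\le\tau\le\gamma/2$, and hence $b(\gamma/2)\ge c^2\Lambda\gamma$. As $b$ is convex with $b(0)=0$, and $\delta>\gamma/2$,

$$B_t=b(\delta)\ge\frac{2\delta}\gamma\,b(\gamma/2)\ge2\delta c^2\Lambda.$$

Since $\beta\delta>\gamma/2$, this proves (11).

By (10) and (11), each of the first $T_\epsilon$ steps lowers $E$ by at least $c^2\Lambda/2$. Therefore $T_\epsilon\le2N/(c^2\Lambda)$. If $x_0$ and $x_1$ are disregarded, as in [1], the bound grows by at most $4$, because $E_2\le E_0+c^2\Lambda$.

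**The case $k=2$.** Let $n=\lceil r/\gamma\rceil\le2r/\gamma$. From $r^4\le\gamma^2\chi(r)$ and $r\le1$, we obtain

$$n^2\le4/\Lambda,\qquad 1-\beta^n\ge1-e^{-r}\ge r/2.$$

We claim that $\|g_\tau\|>1$ implies

$$\sum_{t=\tau+1}^{\tau+2n}P(w_t)\ge4nc^2\Lambda.\tag{12}$$

Sums without limits below run over this window.

Suppose first that $\sum\|u_t\|>1/2$. By the Cauchy–Schwarz inequality, $\sum\|u_t\|^2\ge1/(8n)\ge n\Lambda/32$. Then (9) gives $\sum P(w_t)\ge n\Lambda\big(\frac1{32c}-2c\big)$, which implies (12).

Suppose next that $\sum\|u_t\|\le1/2$, and let $v=g_\tau/\|g_\tau\|$. The gradient is $1$-Lipschitz, so $\langle v,g_j\rangle\ge1/2$ for $\tau\le j\le\tau+2n$. For $\tau<t\le\tau+n$,

$$\langle v,w_{t+n}-\beta^nw_t\rangle=\gamma\sum_{j=t}^{t+n-1}\beta^{t+n-1-j}\langle v,g_j\rangle\ge\frac{1-\beta^n}2\ge\frac r4.$$

One of $w_t$ and $w_{t+n}$ therefore has norm at least $r/8$. By (5),

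$$P(w_t)+P(w_{t+n})\ge\psi(r)/64=4c^2\Lambda.$$

Summing over these $n$ pairs proves (12).

By (10) and (12), $E_\tau-E_{\tau+2n}\ge nc^2\Lambda$ whenever $\|g_\tau\|>1$. Hence there is a first $J\ge0$ with $\|g_{2nJ}\|\le1$, and it satisfies $Jnc^2\Lambda\le N$. Thus $T_\epsilon\le2nJ\le2N/(c^2\Lambda)$. ∎

## Appendix B: Proof for Theorem 1(b) and (c)

We prescribe a trajectory and then fit a function to it, as in [15], [16]. Rotating trajectories were used against HB by Goujaud et al. [14]. Here the rotation takes place in two coordinates, while the remaining coordinates carry the iterate forward fast enough to make the rotation compatible with smoothness.

### 1) Interpolation

The following lemma is a Whitney-type extension result. Its convex-envelope construction is that of Azagra, Le Gruyer and Mudarra [17]. Set $M=2^{15}$ and $H=8M$.

**Lemma 2.** Let $(y_t,g_t,F_t)_{t=0}^T$ satisfy $\|g_t\|^2\le5$ and

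$$|F_j-F_i-\langle g_i,y_j-y_i\rangle|\le M\|y_j-y_i\|^2\quad\text{for all }i,j.\tag{13}$$

If $k=1$, assume that the $y_t$ are distinct. If $k=2$, assume instead that $\|g_j-g_i\|\le M\|y_j-y_i\|$ for all $i,j$. Then there is $f\in\mathcal F_k$, with $L=1$, such that

$$f(Hy_t)=HF_t,\qquad \nabla f(Hy_t)=g_t,\qquad \inf f\ge H\big(\min_tF_t-1\big).$$

*Proof.* It suffices to interpolate the data by a function $F\ge\min_tF_t-1$ with smoothness constant $H$, and to take $f(x)=HF(x/H)$. Define

$$Q_i^\pm(y)=F_i+\langle g_i,y-y_i\rangle\pm\tfrac H2\|y-y_i\|^2,\qquad Q=\min_iQ_i^+\ge\min_tF_t-\tfrac12.$$

Let $k=1$. The function $Q-\frac H2\|\cdot\|^2$ is concave, and (13) shows that $Q=Q_j^+$ near $y_j$. Convolve $Q$ with a smooth even probability density of sufficiently small support. This preserves the concavity property, and near every $y_j$ it adds the same constant, which is smaller than $1/2$. Subtracting that constant gives $F$.

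Let $k=2$, and let $G$ be the convex envelope of $Q+\frac H2\|\cdot\|^2$. Its conjugate is a maximum of quadratics with Hessian $I/(2H)$, so $G$ is convex with $2H$-Lipschitz gradient. By cocoercivity, $F=G-\frac H2\|\cdot\|^2$ has $H$-Lipschitz gradient. With $S=\|y-y_i\|+\|y-y_j\|$,

$$Q_j^+(y)-Q_i^-(y)\ge\big[F_j-F_i-\langle g_i,y_j-y_i\rangle\big]+\langle g_j-g_i,y-y_j\rangle+\tfrac H4S^2\ge\big(\tfrac H4-2M\big)S^2=0.$$

So $Q_i^-\le Q$. Both $Q_i^-$ and the constant $\inf Q$ become convex after adding $\frac H2\|\cdot\|^2$. Hence $Q_i^-\le F\le Q_i^+$ and $F\ge\inf Q$. The first pair of inequalities gives $F(y_i)=F_i$ and $\nabla F(y_i)=g_i$. ∎

### 2) Common setup

Translate so that $x_0=0$. In this appendix, the normalized step size of the algorithm is written as $Hs_t$. For a constant step, $\phi,\psi,P,K$ are formed with $s$.

We prescribe vectors $g_t$ with $1<\|g_t\|^2\le5$, compute $w_t$ and $u_t=s_th(w_t)$ from (4), and set $y_0=0$ and $y_t=y_{t-1}-u_t$. We will choose values $F_t$, with $F_0=0$, such that Lemma 2 applies and

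$$-F_t\le8/\gamma+400\mu t\quad\text{for all }t.\tag{14}$$

This is enough to prove a lower bound. Take $C=800H$ and $T=\lfloor N/(C\mu)\rfloor$. Since $N\ge C/\gamma$, the function of Lemma 2 has initial gap at most $H(9/\gamma+400\mu T)\le N$. By induction, RAME visits $x_t=Hy_t$ for $t\le T$, and so

$$T_\epsilon\ge T+1>N/(C\mu).$$

It remains to achieve $\mu=1/\chi(1)$ for (c) and $\mu=\Lambda=1/\Gamma_k$ for (b).

Let $n=\lceil1/\gamma\rceil\le2/\gamma$. In both constructions, we pick $\rho\in(0,1]$ and set the last $d-3$ entries of every $g_t$ to $a=\rho/\sqrt{d\chi(\rho)}$. We call these the *drift coordinates*. They contribute at most $1$ to $\|g_t\|^2$. Their momentum is $(1-\beta^t)a$, which is at least $a/2$ for $t\ge n$. Since $d-3\ge d/4$, Lemma 1(ii) and (5) give two facts.

- **(D1)** The drift coordinates contribute at most $\rho h(\rho)$ to $\langle g_t,h(w_t)\rangle$.
- **(D2)** For $t\ge n$, the drift part of $h(w_t)$ has norm at least $\sqrt{\chi(\rho)}\,h(\rho)/8$.

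### 3) A constant gradient: proof of (c)

Take $\rho=1$ and

$$g_t=g=(2,0,0,a,\dots,a),\qquad F_t=F_{t-1}-\langle g,u_t\rangle+\|u_t\|^2.$$

Here $Hs_t$ is the step chosen by the rule on the history $(Hy_i,HF_i,g)_{i<t}$. All $u_t$ have nonnegative entries. For $i<j$, the left side of (13), in either order of the indices, is therefore

$$\sum_{t=i+1}^j\|u_t\|^2\le\|y_j-y_i\|^2.$$

So Lemma 2 applies with $k=2$.

By (D1) and (5), $\langle g,h(w_t)\rangle\le2h(2)+h(1)\le5h(1)$. Maximizing over $s_t$ gives

$$F_{t-1}-F_t\le\frac{\langle g,h(w_t)\rangle^2}{4\|h(w_t)\|^2}.$$

The right side is always at most $5/4$. By (D2), it is at most $400/\chi(1)$ for $t\ge n$. This gives (14) with $\mu=1/\chi(1)$ and proves (c).

For a constant step, we also have $F_{t-1}-F_t\le5\psi(1)$. The same construction thus proves (b) if $r_k=1$ or $\psi(1)\le\Lambda$.

### 4) A rotating gradient: proof of (b)

Assume now that $r=r_k<1$ and $\psi(1)>\Lambda$. Let $\rho$ be the smallest number in $[r,1]$ with $\psi(\rho)\ge\Lambda$, and put

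$$\omega=\gamma/\rho\in[\gamma,1],\qquad U=\sqrt{\chi(\rho)}\,\phi(\rho).$$

These parameters satisfy

$$\omega\phi(\rho)\le U^2,\qquad \psi(\rho)-U^2\le\Lambda,\qquad\text{and, if }k=2,\quad\omega\le U.\tag{15}$$

For the first inequality,

$$\frac{U^2}{\omega\phi(\rho)}=\frac{\chi(\rho)\psi(\rho)}\gamma\ge\frac{\chi(r)\Lambda}\gamma=\frac{r^2}\gamma\ge1.$$

For the second, either $\psi(\rho)=\Lambda$, or $\rho=r$ and $U^2=\psi(r)^2/\Lambda\ge\psi(r)$. For the third, $r_2<1$ implies $\sqrt{\chi(r)}\,\Lambda=\gamma$, so $U/\omega=\sqrt{\chi(\rho)}\,\psi(\rho)/\gamma\ge1$.

Identify coordinates 2 and 3 with $\mathbb C$. For a vector $z$, write $z^\circ$ for this part and $z^+$ for the other coordinates. With $\lambda_t=\min\{1,\max\{0,t/n-2\}\}$, define

$$g_t=\big(2(1-\lambda_t),\ 2\lambda_te^{\mathrm i\omega t},\ a,\dots,a\big),\qquad F_t=F_{t-1}-\langle g_t,u_t\rangle+2^{14}\|u_t^+\|^2.$$

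Then $2\le\|g_t\|^2\le5$, and $g_t$ is constant for $t\le2n$. The entries of $u_t^+$ are nonnegative. Its drift entries are positive, so the $y_t$ are distinct.

*The rotating momentum is small.* We have

$$w_t^\circ=2\gamma\sum_{j<t}\beta^{t-1-j}\lambda_je^{\mathrm i\omega j}.$$

The weights $\beta^{t-1-j}\lambda_j$ lie in $[0,1]$ and are nondecreasing in $j$. Any sum of consecutive terms $e^{\mathrm i\omega j}$ has modulus at most $1/\sin(\omega/2)\le\pi/\omega$. Summation by parts and (5) yield

$$\|w_t^\circ\|\le7\rho,\qquad \|u_t^\circ\|\le10\phi(\rho),\qquad K(w_t^\circ)\le P(w_t^\circ)\le70\psi(\rho).\tag{16}$$

*The data can be interpolated.* For $i<j$ and $l\in\{i,j\}$,

$$F_j-F_i-\langle g_l,y_j-y_i\rangle=\sum_{t=i+1}^j\langle g_l-g_t,u_t\rangle+2^{14}\sum_{t=i+1}^j\|u_t^+\|^2.\tag{17}$$

The last sum is at most $\|y_j-y_i\|^2$, by nonnegativity. If $j\le2n$, the first sum vanishes and $g_i=g_j$, so the conditions of Lemma 2 hold for this pair.

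If $j>2n$, at least half of the indices $t\in(i,j]$ exceed $n$. The drift steps all have the same direction, so (D2) gives

$$\|y_j-y_i\|\ge(j-i)U/16.\tag{18}$$

In one step, the first entry of $g_t$ changes by at most $2\gamma$, and $g_t^\circ$ changes by at most $2\gamma+2\omega\le4\omega$. The first entry of $u_t$ is at most $\phi(2)\le2\phi(\rho)/\rho$. By (15), (16) and (18), the first sum in (17) has absolute value at most

$$(j-i)^2\Big(\frac{4\gamma\phi(\rho)}\rho+40\omega\phi(\rho)\Big)\le44(j-i)^2U^2\le2^{14}\|y_j-y_i\|^2.$$

This proves (13). If $k=2$, then (15) and (18) also give

$$\|g_j-g_i\|\le6\omega(j-i)\le96\|y_j-y_i\|.$$

Hence Lemma 2 applies.

*The values decrease slowly.* Split

$$-F_t=\sum_{l=1}^t\big(\langle g_l^+,u_l^+\rangle-\|u_l^+\|^2\big)+\sum_{l=1}^t\langle g_l^\circ,u_l^\circ\rangle-(2^{14}-1)\sum_{l=1}^t\|u_l^+\|^2.$$

Each term of the first sum is at most $\|g_l^+\|^2/4\le5/4$. For $t\le2n$, the second sum vanishes, and (14) follows.

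Let $t>2n$. For $l>3n$, the first entry of $g_l$ is zero. So (D1) bounds the first sum by $8/\gamma+\psi(\rho)t$.

For the second sum, use $g_l=w_l+(w_{l+1}-w_l)/\gamma$. Convexity of $K$ gives

$$\langle g_l^\circ,u_l^\circ\rangle\le P(w_l^\circ)+\frac{K(w_{l+1}^\circ)-K(w_l^\circ)}\gamma.$$

By (16), the second sum is at most $70\psi(\rho)(t+1/\gamma)\le105\psi(\rho)t$.

Finally, (D2) gives $\sum_{l\le t}\|u_l^+\|^2\ge tU^2/128$, and $(2^{14}-1)/128>106$. Together with (15), these bounds yield

$$-F_t\le8/\gamma+106\big(\psi(\rho)-U^2\big)t\le8/\gamma+106\Lambda t.$$

Thus (14) holds with $\mu=\Lambda$, which proves (b). ∎

## Appendix C: Proof for Theorem 2

In the normalization (4), with any choice of $\epsilon$, the condition of the theorem reads $s\le2\zeta$.

Suppose that $s\le2\zeta$. By (6),

$$E_{t-1}-E_t\ge\sum_i\psi(w_{t,i})\Big(1-\frac{s}{2(|w_{t,i}|^q+\zeta)}\Big)\ge\sum_i\psi(w_{t,i})\frac{|w_{t,i}|^q}{|w_{t,i}|^q+\zeta}.$$

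Each summand on the right is a strictly increasing function of $|w_{t,i}|$ that vanishes at $0$. Since $E_t$ is bounded below, $w_t\to0$. Hence $g_t=(w_{t+1}-\beta w_t)/\gamma\to0$.

Suppose that $s>2\zeta$. It suffices to treat $d=1$, since $f$ may ignore the other coordinates. As $q>0$, there are $a>0$ and $\vartheta\in(0,1)$ with $\vartheta\phi(a)>2a$. Set $u_t=\phi((1-\beta^t)a)$ and $x_t=x_{t-1}-u_t$. Then $0<u_t\to\phi(a)$ and $x_t\to-\infty$.

Define $f'=a$ on $[x_0,\infty)$. On $[x_t,x_{t-1}]$, let $f'$ interpolate linearly between the values

$$f'(x_t)=a,\qquad f'(x_{t-1}-\vartheta u_t)=a-\vartheta u_t,\qquad f'(x_{t-1})=a.$$

The function $f'$ is continuous and bounded, and its slopes are at most $1$. So $f$ satisfies (3) with $L=1$. Moreover,

$$f(x_t)-f(x_{t-1})=u_t\big(\vartheta u_t/2-a\big)>0\quad\text{for all large }t.$$

Since $f'$ and the interval lengths $u_t$ are bounded, $f$ is bounded below. Thus $f\in\mathcal F_1$. On this function RAME generates exactly the points $x_t$, and $f'(x_t)=a$ for every $t$. ∎

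## References

[1] G. Zhang, K. Niwa and W. B. Kleijn, "Rapidly adapting moment estimation," arXiv:1902.09030, 2019.

[2] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, 1964.

[3] Y. Yuan, M. Li, J. Liu and C. Tomlin, "On the Powerball method: Variants of descent methods for accelerated optimization," *IEEE Control Syst. Lett.*, 2019.

[4] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli and A. Anandkumar, "signSGD: Compressed optimisation for non-convex problems," *ICML*, 2018.

[5] Y. Lu, D. Fan, S. Zhang and Y. Tian, "PowerStep: Memory-efficient adaptive optimization via $\ell_p$-norm steepest descent," arXiv:2605.10335, 2026.

[6] K. Jordan et al., "Muon: An optimizer for hidden layers in neural networks," online note, 2024.

[7] S. K. Zavriev and F. V. Kostyuk, "Heavy-ball method in nonconvex optimization problems," *Comput. Math. Model.*, 1993.

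[8] C. J. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue and A. Doucet, "Hamiltonian descent methods," arXiv:1809.05042, 2018.

[9] L. Chen, B. Liu, K. Liang and Q. Liu, "Lion secretly solves constrained optimization: As Lyapunov predicts," *ICLR*, 2024.

[10] A. Barakat and P. Bianchi, "Convergence rates of a momentum algorithm with bounded adaptive step size for nonconvex optimization," arXiv:1911.07596, 2019.

[11] D. Feoktistov, T. Belinsky, A. Veprikov, A. Zainullin and A. Beznosikov, "Softsign: Smooth sign in your optimizer for better parameter heterogeneity handling," arXiv:2605.31371, 2026.

[12] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[13] H. Tao, D. Yu, D. Zou and L. Zhang, "When and why Muon wins: A complexity-theoretic separation from SGD," arXiv:2611.41906, 2026.

[14] B. Goujaud, A. Taylor and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

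[15] C. Cartis, N. I. M. Gould and Ph. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," *SIAM J. Optim.*, 2010.

[16] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," *ICML*, 2020.

[17] D. Azagra, E. Le Gruyer and C. Mudarra, "Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces," *J. Funct. Anal.*, 2018.

[18] A. S. Lewis, "The convex analysis of unitarily invariant matrix functions," *J. Convex Anal.*, 1995.
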